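\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\s}{\mathbb{S}^{n-1}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremA}{Theorem A}
\numberwithin{equation}{section}

\title[Moment-entropy inequalities of higher rank]{Moment-entropy inequalities in the space of matrices: all positive exponents and higher rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Langharst proved a sharp affine moment-entropy inequality for $\E\|\mathfrak X^t\mathcal Y\|^p$, where $\mathfrak X$ is a random $n\times m$ matrix, $\mathcal Y$ is an independent random vector and $p\ge1$. For every norm, we extend it to all $p>0$ and, in two ways, to higher rank. First, $\mathcal Y$ may be a random simple $k$-vector and the norm a convex $k$-density, such as the $k$th projection function of a convex body. We find the sharp constant and all extremals; for $k\geq2$, an inequality holds precisely when $k(n+m-1)<nm$. Second, $\mathcal Y$ may be another random matrix. Then the best constant is attained, and every extremal pair is a linear image of an $O(n)$-invariant one; in this case the constant is given by a variational formula. The proofs apply the Brunn-Minkowski inequality to large samples of both random variables at once.
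\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be a random variable with density $f$ with respect to a given measure $dx$. Its R\'enyi entropy of order $\lambda\in(0,\infty]$ is
\[
h_\lambda(X)=\frac1{1-\lambda}\log\int f^\lambda dx,\qquad h_1(X)=-\int f\log f\,dx,\qquad h_\infty(X)=-\log\|f\|_\infty .
\]
We abbreviate $h_1$ to $h$. On $\R^d$ with Lebesgue measure, the entropy power is $N_\lambda(X)=e^{h_\lambda(X)/d}$. This applies to the space $M_{n,m}$ of real $n\times m$ matrices, with $d=nm$. Throughout, $n\ge2$, $\omega_n$ is the volume of the Euclidean unit ball of $\R^n$, and $|\cdot|$ is the Euclidean (Hilbert-Schmidt) norm.

The extremal densities in this subject are built from the profiles
\[
e_\lambda(t)=\big(1+(1-\lambda)t\big)_+^{-\frac1{1-\lambda}},\qquad e_1(t)=e^{-t},\qquad e_\infty=\chi_{[0,1]},
\]
and are called generalized Gaussians. The accompanying constants are, for $a>0$ and $\lambda>\frac a{a+1}$,
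\begin{equation}\label{eq:kappa}
\kappa(a,\lambda)=\frac{a|1-\lambda|}{(a+1)\lambda-a}\left[\Big(\frac{\lambda}{(a+1)\lambda-a}\Big)^{\frac1{1-\lambda}}a\,B(a,a')\right]^{-\frac1a}.
\end{equation}
Here $B$ is the Beta function, $a'=\frac1{1-\lambda}-a$ if $\lambda<1$, and $a'=\frac\lambda{\lambda-1}$ if $\lambda>1$. The limiting values are $\kappa(a,1)=\frac ae\Gamma(1+a)^{-1/a}$ and $\kappa(a,\infty)=\frac a{a+1}$.

For $p\geq1$, Lutwak, Yang and Zhang \cite{LYZ} found the sharp lower bound for $\E|\mathcal X\cdot\mathcal Y|^p$ in terms of the entropy powers of two independent random vectors. Nguyen \cite{Ngu} gave a second proof, starting from an inequality of Lutwak and Zhang \cite{LZ}. Using the $m$th-order theory of Haddad, Langharst, Putterman, Roysdon and Ye \cite{HLPRY}, Langharst \cite[Theorem 1.1]{Lan} replaced one of the vectors by a matrix. Given a norm on $\R^m$, put
\begin{equation}\label{eq:Pi}
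\Psi(U)=\int\|U^t\xi\|^p\,d\sigma(\xi),\qquad \Pi=\{U\in M_{n,m}:\Psi(U)\le1\},
\end{equation}
where $\sigma$ is the uniform probability measure on $\s$.

\begin{theoremA}
Let $p\ge1$ and $\lambda>\frac{nm}{nm+p}$. If $\mathfrak X\in M_{n,m}$ and $\mathcal Y\in\R^n$ are independent and have densities and finite $p$th moments, then
\[
\E\|\mathfrak X^t\mathcal Y\|^p\ge\kappa\big(\tfrac{nm}p,\lambda\big)\kappa\big(\tfrac np,\lambda\big)\,\omega_n^{-\frac pn}\vol(\Pi)^{-\frac p{nm}}\big[N_\lambda(\mathfrak X)N_\lambda(\mathcal Y)\big]^p ,
\]
with equality exactly for suitable pairs of generalized Gaussians.
\end{theoremA}

In \cite{Lan} this is stated for the support function $h_Q$ of a convex body $Q$ containing the origin, with $Q$ symmetric or $\mathfrak X$ even. One passes to the form above by taking $\|z\|^p=\frac12(h_Q(z)^p+h_Q(-z)^p)$. The constant $D_{n,p,\lambda}$ of \cite{Lan} equals $n^{p/n}\kappa(\frac np,\lambda)$.

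Two restrictions are built into the proof of Theorem A. The exponent is at least $1$, so that centroid bodies are convex, and $\mathcal Y$ has rank one, so that these bodies lie in $\R^n$. We remove both.

For $1\le k\le n-1$, let $\Lambda_{n,k}\subset\Lambda^k\R^n$ be the cone of simple $k$-vectors $v_1\wedge\dots\wedge v_k$. Let $\sigma$ be the $O(n)$-invariant probability measure on the set $S_{n,k}$ of its unit elements, which is the oriented Grassmannian. In polar coordinates, we give $\Lambda_{n,k}$ the measure $n\omega_nr^{n-1}dr\,d\sigma$, and accordingly we set $N_\lambda=e^{h_\lambda/n}$ there. For $k=1$ this is $\R^n$ with Lebesgue measure. Matrices act on $k$-vectors factor by factor; thus $U^t\xi\in\Lambda_{m,k}$ for $U\in M_{n,m}$ and $\xi\in\Lambda_{n,k}$.

A \emph{convex $k$-density} on $\R^m$ is a continuous function $\|\cdot\|$ on the simple $k$-vectors of $\R^m$, positive away from $0$, such that $\|c\xi\|=|c|\|\xi\|$ for $c\in\R$ and $v\mapsto\|\zeta\wedge v\|$ is convex for each simple $(k-1)$-vector $\zeta$. A convex $1$-density is a norm. Every norm on $\Lambda^k\R^m$ gives an example. So does the $k$th projection function of any convex body $Q\subset\R^m$, symmetric or not, for which
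\begin{equation}\label{eq:proj}
\|U^t\xi\|=|\xi|\,\vol_k\big(UQ\,|\operatorname{span}\xi\big).
\end{equation}
Here the bar denotes orthogonal projection; convexity holds because $\|\zeta\wedge v\|$ is an integral of widths of the sections of $Q$ orthogonal to $\zeta$. We define $\Psi$ and $\Pi$ by \eqref{eq:Pi}, now integrating over $S_{n,k}$.

\begin{theorem}\label{t:main}
Let $n\ge2$ and $m,k\ge1$ satisfy
\begin{equation}\label{eq:dim}
k=1\qquad\text{or}\qquad k(n+m-1)<nm,
\end{equation}
and fix a convex $k$-density on $\R^m$. Let $p>0$, $\lambda\in(\frac{nm}{nm+kp},\infty]$ and $\mu\in(\frac n{n+p},\infty]$. Suppose that $\mathfrak X\in M_{n,m}$ and $\mathcal Y\in\Lambda_{n,k}$ are independent and have densities, and that $\E\|\mathfrak X^t\mathcal Y\|^p<\infty$. Then $0<\vol(\Pi)<\infty$ and
\[
\E\|\mathfrak X^t\mathcal Y\|^p\ge\kappa\big(\tfrac{nm}{kp},\lambda\big)\kappa\big(\tfrac np,\mu\big)\,\omega_n^{-\frac pn}\vol(\Pi)^{-\frac{kp}{nm}}N_\lambda(\mathfrak X)^{kp}N_\mu(\mathcal Y)^p .
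\]
Equality holds if and only if, for some $A\in GL_n(\R)$ and $c_1,c_2>0$, the densities of $\mathfrak X$ and $\mathcal Y$ are a.e.\ proportional to
\[
e_\lambda\big(c_1\Psi(A^{-1}U)\big)\qquad\text{and}\qquad e_\mu\big(c_2|A^t\xi|^p\big).
\]
If $2\le k\le\min(m,n-1)$ and \eqref{eq:dim} fails, then no such inequality holds with a positive constant.
\end{theorem}

Theorem A is the case $k=1$, $p\ge1$, $\lambda=\mu$. In our second result both variables are matrices, and there is no condition on the dimensions. Call a random matrix with $n$ rows, or a random $k$-vector, \emph{spherical} if its law is invariant under the left action of $O(n)$. For a norm on $M_{m,k}$ and $p>0$, set
\begin{equation}\label{eq:C}
C=\inf\frac{\E\|\mathfrak Z_1^t\mathfrak Z_2\|^p}{\kappa(\frac{nm}p,1)\,\kappa(\frac{nk}p,1)\,[N_1(\mathfrak Z_1)N_1(\mathfrak Z_2)]^p},
\end{equation}
where the infimum is over independent \emph{spherical} $\mathfrak Z_1\in M_{n,m}$ and $\mathfrak Z_2\in M_{n,k}$ with finite $p$th moments and finite entropies.

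\begin{theorem}\label{t:two}
Let $n\ge2$, $m,k\ge1$ and $p>0$, and fix any norm on $M_{m,k}$. The infimum \eqref{eq:C} is positive and attained. Let $\lambda\in(\frac{nm}{nm+p},\infty]$ and $\mu\in(\frac{nk}{nk+p},\infty]$. If $\mathfrak X\in M_{n,m}$ and $\mathfrak Y\in M_{n,k}$ are independent and have densities and finite $p$th moments, then
\[
\E\|\mathfrak X^t\mathfrak Y\|^p\ge\kappa\big(\tfrac{nm}p,\lambda\big)\kappa\big(\tfrac{nk}p,\mu\big)\,C\,\big[N_\lambda(\mathfrak X)N_\mu(\mathfrak Y)\big]^p .
\]
Equality holds if and only if, for some minimizer $(\mathfrak Z_1,\mathfrak Z_2)$ of \eqref{eq:C}, some $A\in GL_n(\R)$ and some $c_1,c_2>0$, the densities of $\mathfrak X$ and $\mathfrak Y$ are a.e.\ proportional to
\[
e_\lambda\big(c_1\E\|(A^{-1}U)^t\mathfrak Z_2\|^p\big)\qquad\text{and}\qquad e_\mu\big(c_2\E\|\mathfrak Z_1^tA^tV\|^p\big).
\]
In particular, $A^{-1}\mathfrak X$ and $A^t\mathfrak Y$ are then spherical. If the norm depends only on singular values, the minimizer of \eqref{eq:C} is unique in law, up to dilating $\mathfrak Z_1$ and $\mathfrak Z_2$.
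\end{theorem}

For $k=1$, Theorem \ref{t:main} evaluates $C$. For $m,k\ge2$ we do not have a closed formula for $C$ in general. Negative exponents are not treated here.

The closest earlier work for $p<1$ is by Adamczak, Paouris, Pivovarov and Simanjuntak \cite{APPS}. Their Theorem 2.1 yields the inequality of Theorem \ref{t:main} for $m=k=1$ and $0<p<1$. They also treat some negative exponents, and matrices with \emph{independent} columns, which they compare with matrices having rearranged columns. For $p=\infty$, Santal\'o inequalities pairing a set of matrices with a set of vectors are proved in \cite{HLPRY,Had,LMR}.

In the empirical method of \cite{CEFPP,APPS}, one samples one of the two variables and applies a one-dimensional rearrangement inequality. In higher rank, both variables move in fibers of higher dimension, where that rearrangement is not available. Instead, we sample both variables, apply the Brunn-Minkowski inequality to the set of typical samples, and return to single variables by Sanov's theorem. The outcome, Proposition \ref{p:mid}, is a coupling with the reflected pair whose midpoint does not increase the free energy, although the kernel is only quasi-convex. The same proposition leads to the equality cases.

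Several ingredients are borrowed. Moving one variable along a direction and the other orthogonally to it goes back to Meyer and Pajor \cite{MP}. The fibers in $M_{n,m}$ are those of \cite{HLPRY,Had}, and the fibers in $\Lambda_{n,k}$ are those of the projection rolodex of Milman and Yehudayoff \cite{MY}. Mixtures of symmetric convex sets are used as in Anderson \cite{And} and Kanter \cite{Kan}. Passing Brunn-Minkowski type concavity through a mean-field limit appears, for another purpose, in Berman \cite{Ber}.

Section \ref{sec:pre} sets up a framework common to both theorems, and Section \ref{sec:proofs} proves them. Section \ref{sec:other} gives two geometric consequences.

\section{Preliminaries}\label{sec:pre}
We begin with the moment-entropy inequality for a single variable. It is essentially \cite[Lemma 4.1]{LYZ}; we include the proof because we need a general measure space.

\begin{lemma}\label{l:one}
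Let $P\ge0$ be a measurable function on a measure space, with $\vol\{P\le t\}=vt^a$ for all $t>0$, where $0<a,v<\infty$. Let $\lambda\in(\frac a{a+1},\infty]$. If $X$ has density $f$ and $\E P(X)<\infty$, then
\[
\E P(X)\ge\kappa(a,\lambda)\,v^{-1/a}e^{h_\lambda(X)/a},
\]
with equality if and only if $f$ is a.e.\ proportional to $e_\lambda(cP)$ for some $c>0$.
\end{lemma}

\begin{proof}
Let $f_*$ be the density proportional to $e_\lambda(P)$. A Beta or Gamma integral shows that it gives equality. The inequality is unchanged when $P$ is multiplied by a positive constant. So for $\lambda<\infty$ we may assume $\int Pf=\int Pf_*$, and we must show that $f_*$ is the only maximizer of $h_\lambda$ under this constraint.

For $\lambda=1$ this is Gibbs' inequality. For $\lambda<1$, the function $f_*^{\lambda-1}$ is affine in $P$, so strict concavity gives $\int f^\lambda\le\int f_*^\lambda+\lambda\int f_*^{\lambda-1}(f-f_*)=\int f_*^\lambda$, with equality only for $f=f_*$. For $\lambda>1$, $f_*^{\lambda-1}$ is the positive part of an affine function of $P$. Hence $\int f_*^{\lambda-1}(f-f_*)\ge0$, and we use strict convexity.

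For $\lambda=\infty$ we may assume that $f$ is bounded and that $v\|f\|_\infty=1$. Then $(P-1)(f-f_*)\ge0$ a.e., and we integrate.
\end{proof}

We work in two settings, (I) for Theorem \ref{t:main} and (II) for Theorem \ref{t:two}. In both, $\X=M_{n,m}$, $\Phi(x,y)=\|x^ty\|$ and $\phi=\Phi^p$. The remaining data are
\[
\begin{array}{lllll}
\text{(I)}&\Y=\Lambda_{n,k},&a=\frac{nm}{kp},&b=\frac np,&\varrho(x)=|\Lambda^kx|,\\[4pt]
\text{(II)}&\Y=M_{n,k},&a=\frac{nm}{p},&b=\frac{nk}p,&\varrho(x)=|x|.
\end{array}
\]
For $k=1$ the two settings coincide. For random $X\in\X$ and $Y\in\Y$ we write
\[
P_Y(x)=\E\phi(x,Y),\qquad P_X(y)=\E\phi(X,y).
\]
By homogeneity, $\vol\{P_Y\le t\}=t^a\vol\{P_Y\le1\}$ and $\vol\{P_X\le t\}=t^b\vol\{P_X\le1\}$.

A matrix $A\in GL_n(\R)$ multiplies the measure of $\X$ by $|\det A|^m$ and that of $\Y$ by $|\det A|^k$. On $\Lambda_{n,k}$ this holds because the map induced on $S_{n,k}$ has Jacobian $|\det A|^k|A\xi|^{-n}$, see \cite{FT}. Since $m/a=k/b$, both $\phi(X,Y)$ and $h_\lambda(X)/a+h_\mu(Y)/b$ are invariant under $(X,Y)\mapsto(AX,A^{-t}Y)$.

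\begin{lemma}\label{l:size}
In setting {\rm(I)}, assume $1\le k\le\min(m,n-1)$.
\begin{enumerate}
\item We have $\Phi(x,y)\le c'\varrho(x)|y|$ for a constant $c'$. If $X$ and $Y$ have densities, then $P_Y\ge c\varrho^p$ and $P_X\ge c|\cdot|^p$ for some $c>0$. If they are also independent and $\E\phi(X,Y)<\infty$, then $P_Y$ and $P_X$ are continuous and comparable to $\varrho^p$ and $|\cdot|^p$.
\item In setting {\rm(I)}, $\{\varrho\le1\}$ has finite volume if and only if \eqref{eq:dim} holds. In that case $\int|x|^\delta e^{-c\varrho(x)^p}dx<\infty$ for some $\delta>0$ and all $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The kernel $\Phi(x,y)$ is comparable to $|L_xy|$, where $L_x$ is a linear map on the span of $\Y$ whose norm is comparable to $\varrho(x)$. This gives the upper bound. A nonzero linear map $L$ is nonzero a.e.\ on $\Y$; in (I), use that $S_{n,k}$ is a connected analytic manifold spanning $\Lambda^k\R^n$. So the continuous function $L\mapsto\E\min(1,|LY|^p)$ has a positive minimum on $\{|L|=1\}$, whence $P_Y\ge c\varrho^p$.

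For $y\ne0$, $x\mapsto L_xy$ is a nonzero polynomial map, and the same argument on the unit sphere of $\Y$ bounds $P_X$ from below. If $\E\phi<\infty$, these bounds show that $\E\varrho(X)^p$ and $\E|Y|^p$ are finite, and the rest follows.

(2) Let $s_1\ge\dots\ge s_r$ be the singular values of $x$, where $r=\min(n,m)$, and put $t_j=s_{j+1}/s_j$. Lebesgue measure induces the density $c\prod_is_i^{|n-m|}\prod_{i<j}(s_i^2-s_j^2)$. The induced measure is therefore at most a constant times
\[
s_1^{nm}\,\frac{ds_1}{s_1}\prod_{j=1}^{r-1}t_j^{(n-j)(m-j)}\frac{dt_j}{t_j},
\]
and is comparable to this where all $t_j\le\frac12$. Also, $|x|$ is comparable to $s_1$, and $\varrho(x)$ to $s_1\cdots s_k=s_1^k\prod_{j<k}t_j^{k-j}$. Integrating first in $s_1$, we see that for $\delta\ge0$ the integral $\int_{\{\varrho\le1\}}|x|^\delta dx$ is finite if and only if
\[
(n-j)(m-j)>(nm+\delta)\,\tfrac{k-j}k\qquad(1\le j<k).
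\]
For $\delta=0$ this reads $nm/k>n+m-j$ for $1\le j<k$, which is \eqref{eq:dim}. The inequalities are strict, so they persist for small $\delta>0$. Homogeneity gives the last assertion.
\end{proof}

From now on, \eqref{eq:dim} is assumed in setting (I), unless stated otherwise. It implies $k\le\min(m,n-1)$.

Fix $u\in\s$ and let $R=I-2uu^t$. We split each variable into a base point and a fiber coordinate. For $x\in\X$, write
\[
x=\bar x+us^t,\qquad \bar x=\tfrac12(x+Rx),\quad s\in\R^m,
\]
and identify $x$ with $(\bar x,s)$. For $y\in\Y$ the roles are exchanged: we write
\[
y=\bar y+z,\qquad\bar y=\tfrac12(y-Ry),\quad z=\tfrac12(y+Ry),
\]
and identify $y$ with $(\bar y,z)$. Thus $Rx=(\bar x,-s)$ and $-Ry=(\bar y,-z)$. The set $\{\bar y=0\}$ is null.

\begin{lemma}\label{l:fiber}
For each base point $\bar y\ne0$, the coordinate $z$ ranges over a linear space. The measures on $\X$ and $\Y$ disintegrate into Lebesgue measures on the fibers. For fixed $\bar x$ and $\bar y\ne0$, the function $(s,z)\mapsto\Phi(\bar x,s;\bar y,z)$ is a seminorm.
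\end{lemma}

\begin{proof}
In (II), $\bar y=uw^t$ with $w\in\R^k$, $z$ is any matrix with $z^tu=0$, and
\begin{equation}\label{eq:fibII}
x^ty=\bar x^tz+sw^t .
\end{equation}
All the claims follow.

In (I), a simple $k$-vector whose span is not in $u^\perp$ has the form $y=\zeta\wedge(u+\theta)$. Here $\zeta\ne0$ is a simple $(k-1)$-vector in $u^\perp$ (a scalar if $k=1$), and $\theta\in u^\perp$ may be taken orthogonal to the span of $\zeta$. Then $\bar y=\zeta\wedge u$ determines $\zeta$, and $z=\zeta\wedge\theta$ ranges over the linear space $\zeta\wedge u^\perp$. Moreover,
\begin{equation}\label{eq:fibI}
x^ty=\bar x^t\zeta\wedge(s+\bar x^t\theta),
\end{equation}
so $\Phi$ is a seminorm in $(s,z)$. Finally, $\{\bar y\neq0\}$ is a smooth vector bundle on which our measure has a smooth positive density. The shears $I+\theta u^t$, $\theta\in u^\perp$, preserve the measure and the base points, and they act on each fiber as the full group of translations. Hence the density is constant on fibers.
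\end{proof}

We close the section with three standard facts. We set $h=-\infty$ for laws without a density.

\smallskip
\noindent\emph{Semicontinuity.} On any set of laws on $\X$ or $\Y$ with $\E|X|^\delta$ bounded, $\delta>0$, the entropy $h$ is bounded above and weakly upper semicontinuous. Indeed, $h(X)$ equals a constant plus $\E|X|^{\delta/2}$ minus the relative entropy with respect to the probability density proportional to $e^{-|x|^{\delta/2}}$.

\smallskip
\noindent\emph{Large deviations.} Let $\X_r$ and $\Y_r$ be the parts of $\X$ and $\Y$ where $|\cdot|\le r$. Let $\mathcal P_r$ be the compact metrizable space of pairs of laws on $\X_r$ and $\Y_r$, and put
\[
H(X,Y)=h(X)/a+h(Y)/b .
\]
For $\omega\in\Omega_\ell=\X_r^{\lceil\ell/a\rceil}\times\Y_r^{\lceil\ell/b\rceil}$, let $\pi_\omega\in\mathcal P_r$ be the pair of empirical measures. Let $\Theta$ be continuous on $\mathcal P_r$. The theorems of Sanov and Varadhan \cite[Sections 4.3 and 6.2]{DZ} give, for each closed $K\subset\mathcal P_r$,
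\begin{equation}\label{eq:LD}
\sup_{\operatorname{int}K}(H+\Theta)\le\liminf_{\ell\to\infty}J_\ell\le\limsup_{\ell\to\infty}J_\ell\le\max_K(H+\Theta),
\end{equation}
where $J_\ell=\frac1\ell\log\int_{\{\pi_\omega\in K\}}e^{\ell\Theta(\pi_\omega)}d\omega$.

\smallskip
\noindent\emph{The Pr\'ekopa-Leindler inequality.} Let $D_0,D_{1/2},D_1$ be finite convex functions on $\R^d$ with $D_{1/2}(\frac{s+s'}2)\le\frac12(D_0(s)+D_1(s'))$, and suppose that the integrals $I_\tau=\int e^{-D_\tau}$ are finite. Then $I_{1/2}^2\ge I_0I_1$. If $I_0=I_{1/2}=I_1$, then there is $v\in\R^d$ with $D_\tau(s+\tau v)=D_0(s)$ for all $s$ and $\tau=\frac12,1$; this is due to Dubuc \cite{Dub}.

\section{Proof of our main results}\label{sec:proofs}
We first study the Shannon entropy. Call an independent pair $(X,Y)$ \emph{admissible} if $h(X)$, $h(Y)$ and $\E\phi(X,Y)$ are finite and $\E|X|^\delta+\E|Y|^\delta<\infty$ for some $\delta>0$. Its free energy is
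\[
\F(X,Y)=\E\phi(X,Y)-H(X,Y).
\]
Fix $u\in\s$. A \emph{chord} of $(X,Y)$ consists of two independent couplings $(X_0,X_1)$ and $(Y_0,Y_1)$ such that
\[
X_0\sim X,\quad X_1\sim RX,\quad\bar X_0=\bar X_1,\qquad Y_0\sim Y,\quad Y_1\sim-RY,\quad\bar Y_0=\bar Y_1 ,
\]
where $\sim$ denotes equality in law. We put $X_\tau=(1-\tau)X_0+\tau X_1$, and likewise $Y_\tau$. If $Y$ has a density, Lemma \ref{l:fiber} shows that $Y_\tau\in\Y$ and that $\Phi_\tau=\Phi(X_\tau,Y_\tau)$ is convex in $\tau$, almost surely. Note that $\Phi_1\sim\Phi_0$.

The inequalities need only the case $\varphi(t)=t$, $c_j=0$ of the next proposition. The logarithmic terms will give the equality cases.

\begin{proposition}\label{p:mid}
Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, with $\varphi(t)\le1+t$, and let $0\le c_j\le2^{-j}$. Put $\G=H+\Theta$, where
\[
\Theta(X,Y)=-\E\varphi\big(\phi(X,Y)\big)+\sum_{j\ge1}c_j\log\E e^{-j\phi(X,Y)} .
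\]
For every $u\in\s$, every admissible pair $(X,Y)$ has a chord such that $(X_{1/2},Y_{1/2})$ is admissible and
\[
\G(X_{1/2},Y_{1/2})\ge\G(X,Y).
\]
\end{proposition}

\begin{proof}
By Jensen's inequality, $-j\E\phi\le\log\E e^{-j\phi}\le0$, so $\G(X,Y)$ is finite. Once the inequality is proved, admissibility of the midpoint follows from it and from $\Phi_{1/2}\le\max(\Phi_0,\Phi_1)$.

Suppose first that $|X|,|Y|\le r$. The functional $\Theta$ is continuous on $\mathcal P_r$. Let $K_\varepsilon\subset\mathcal P_r$ be the closed $\varepsilon$-ball around the laws of $(X,Y)$. Consider independent couplings $(X_0,X_1)$, $(Y_0,Y_1)$ with $\bar X_0=\bar X_1$ and $\bar Y_0=\bar Y_1$, such that the laws of $(X_0,Y_0)$ and of $(RX_1,-RY_1)$ belong to $K_\varepsilon$. These form a compact set. Let $K'_\varepsilon$ be the compact set of those elements of $\mathcal P_r$ that are laws of their midpoints. We claim that
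\begin{equation}\label{eq:claim}
\max_{K'_\varepsilon}\G\ge\G(X,Y).
\end{equation}

For $\omega=((x_i),(y_l))\in\Omega_\ell$, let $\langle\cdot\rangle$ denote the average over all pairs $(x_i,y_l)$, and define
\[
W_\ell(\omega)=e^{-\ell\langle\varphi(\phi)\rangle}\prod_{j\ge1}\langle e^{-j\phi}\rangle^{\lfloor\ell c_j\rfloor}.
\]
The product is finite, and
\[
\Big|\tfrac1\ell\log W_\ell(\omega)-\Theta(\pi_\omega)\Big|\le\Big(\max_{\X_r\times\Y_r}\phi\Big)\sum_jj\min(2^{-j},\ell^{-1})\longrightarrow0 .
\]
So we may use $W_\ell$ in place of $e^{\ell\Theta}$ in \eqref{eq:LD}.

Fix all base points $\bar x_i$ and $\bar y_l\ne0$. The fiber coordinates $((s_i),(z_l))$ range over a Euclidean space $E$. After expanding the powers, $W_\ell$ is a sum, with positive coefficients, of products of continuous non-increasing functions of the seminorms $\Phi(x_i,y_l)$. By the layer cake formula, $W_\ell$ is therefore a mixture of indicators of closed, origin-symmetric convex subsets of $E$. If $L$ is such a set and $S\subset E$ is compact, then
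\[
\tfrac12\big((S\cap L)-(S\cap L)\big)\subset\tfrac12(S-S)\cap L .
\]
The Brunn-Minkowski inequality gives $\vol(\frac12(S-S)\cap L)\ge\vol(S\cap L)$. Integrating over $L$, we obtain
\begin{equation}\label{eq:BM}
\int_{\frac12(S-S)}W_\ell\ge\int_SW_\ell .
\end{equation}

Take for $S$ the compact set of points of $E$ for which $\omega\in\Omega_\ell$ and $\pi_\omega\in K_\varepsilon$. Given $\omega,\omega'\in S$, couple $x_i$ with $Rx_i'$ and $y_l$ with $-Ry_l'$, with $i$ and $l$ uniform and independent. This shows that the configuration with fiber coordinates $\frac12(\omega-\omega')$ has its empirical measures in $K'_\varepsilon$. Integrating \eqref{eq:BM} over the base points, we get
\[
\int_{\{\pi_\omega\in K'_\varepsilon\}}W_\ell\,d\omega\ge\int_{\{\pi_\omega\in K_\varepsilon\}}W_\ell\,d\omega .
\]
Now \eqref{eq:LD} yields \eqref{eq:claim}. Choose couplings attaining the maximum in \eqref{eq:claim} and let $\varepsilon\to0$. A subsequence converges to a chord of $(X,Y)$, which has the required property because $\G$ is upper semicontinuous.

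In general, let $X^r$ and $Y^r$ be $X$ and $Y$ conditioned on $|X|\le r$ and $|Y|\le r$. By dominated convergence, $\G(X^r,Y^r)\to\G(X,Y)$ as $r\to\infty$. The chords of $(X^r,Y^r)$ just constructed have bounded $\delta$th moments, so a subsequence converges to a chord of $(X,Y)$. Along it, $H$ is upper semicontinuous. So is $\Theta$, being a sum of non-positive upper semicontinuous terms. This completes the proof.
\end{proof}

\begin{proposition}\label{p:inf}
The infimum of $\F$ over admissible pairs equals its infimum over spherical admissible pairs.
\end{proposition}

\begin{proof}
By the truncation used above, it is enough to start from an admissible pair in some $\mathcal P_r$; let $F_0$ be its free energy. The set $\{\F\le F_0\}\subset\mathcal P_r$ is compact. Let $(X,Y)$ minimize $\E|X|^2+\E|Y|^2$ on it.

For any $u$, Proposition \ref{p:mid} with $\G=-\F$ gives a chord whose midpoint lies in the same set. By the parallelogram law,
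\[
\E|X_{1/2}|^2+\E|Y_{1/2}|^2=\E|X|^2+\E|Y|^2-\tfrac14\E|X_0-X_1|^2-\tfrac14\E|Y_0-Y_1|^2 .
\]
Hence $X_0=X_1$, and so $RX\sim X$. Since $u$ is arbitrary, $X$ is spherical. Finally, replace $Y$ by $OY$, where $O$ is independent and uniform in $O(n)$. This keeps $\E\phi$ and does not decrease $h(Y)$.
\end{proof}

\begin{proposition}\label{p:rigid}
If $(X,Y)$ minimizes $\F$ among admissible pairs, then $A^{-1}X$ and $A^tY$ are spherical for some $A\in GL_n(\R)$.
\end{proposition}

\begin{proof}
By Gibbs' inequality, the densities of any minimizer are
\begin{equation}\label{eq:EL}
f=e^{-aP_Y}/Z,\qquad g=e^{-bP_X}/Z',
\end{equation}
with normalizing constants $Z,Z'$. (The competitors used here are admissible by Lemma \ref{l:size}.) Consequently $f$ and $g$ are positive and continuous, the variables $\varrho(X)$, $|Y|$ and $\Phi(X,Y)$ have moments of all orders, and
\begin{equation}\label{eq:FZ}
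\F(X,Y)=-\E\phi(X,Y)-\tfrac1a\log Z-\tfrac1b\log Z'.
\end{equation}
Fix $u\in\s$. Below, $\tau$ takes the values $0,\frac12,1$.

\smallskip
\emph{Step 1: a chord along which $\Phi$ is constant.} Put $\gamma_j=2^{-j}/j$ and $m_j=\E e^{-j\phi(X,Y)}$. Apply Proposition \ref{p:mid} with
\[
c_j=\gamma_jm_j,\qquad\varphi(t)=t+\sum_j\gamma_je^{-jt};
\]
note that $\varphi'\ge0$. Writing $\hat m_j=\E e^{-j\phi(X_{1/2},Y_{1/2})}$, its conclusion reads
\[
\F(X_{1/2},Y_{1/2})-\F(X,Y)+\sum_j\gamma_j\Big(\hat m_j-m_j-m_j\log\frac{\hat m_j}{m_j}\Big)\le0 .
\]
The difference of free energies and all terms of the sum are nonnegative, so they vanish. Thus the midpoint is a minimizer, and $\hat m_j=m_j$ for all $j$. A law on $[0,1]$ is determined by its moments, so $\Phi_{1/2}\sim\Phi_0\sim\Phi_1$. Since $\Phi_{1/2}\le\frac12(\Phi_0+\Phi_1)$, comparing second moments gives
\begin{equation}\label{eq:const}
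\Phi_0=\Phi_{1/2}=\Phi_1\quad\text{almost surely}.
\end{equation}

\smallskip
\emph{Step 2: the chord may be replaced by translations of the fibers.} All three pairs $(X_\tau,Y_\tau)$ are minimizers. Let $f_\tau,g_\tau,Z_\tau,Z'_\tau$ be as in \eqref{eq:EL}. By reflection and by \eqref{eq:FZ},
\begin{equation}\label{eq:Z}
Z_1=Z_0,\qquad Z'_1=Z'_0,\qquad (Z_{1/2}/Z_0)^{1/a}(Z'_{1/2}/Z'_0)^{1/b}=1 .
\end{equation}
Let $q=p+1$ and define
\[
D_\tau(x)=\E\Phi(x,Y_\tau)^q,\qquad I_\tau(\bar x)=\int e^{-D_\tau(\bar x,s)}ds .
\]
By Lemma \ref{l:size}, $D_\tau$ is comparable to $\varrho^q$, so $I_\tau$ is integrable. Taking expectations in \eqref{eq:const} over $(Y_0,Y_1)$ shows that neither $D_\tau(X_\tau)$ nor $Z_\tau f_\tau(X_\tau)=e^{-aP_{Y_\tau}(X_\tau)}$ depends on $\tau$. Hence, for each Borel set $B$ of base points,
\[
\frac1{Z_\tau}\int_BI_\tau(\bar x)\,d\bar x=\E\left[\chi_B(\bar X_0)\frac{e^{-D_\tau(X_\tau)}}{Z_\tau f_\tau(X_\tau)}\right]
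\]
does not depend on $\tau$. That is, $I_\tau(\bar x)/Z_\tau$ is independent of $\tau$ for a.e.\ $\bar x$.

By Lemma \ref{l:fiber}, the functions $D_\tau(\bar x,\cdot)$ satisfy the hypothesis of the Pr\'ekopa-Leindler inequality. Therefore $Z_{1/2}\ge Z_0$. The same reasoning on $\Y$ gives $Z'_{1/2}\ge Z'_0$. By \eqref{eq:Z}, both are equalities.

For a.e.\ $\bar x$, the equality case now provides $v(\bar x)\in\R^m$ with $D_\tau(\bar x,s+\tau v)=D_0(\bar x,s)$ for all $s$. The map $v$ is measurable, being a difference of barycenters. The quantity $\Phi(\bar x,s+\tau v;Y_\tau)$ is convex in $\tau$, and its $q$th moment does not depend on $\tau$. As $q>1$, the quantity itself is almost surely independent of $\tau$. Taking $p$th moments and using \eqref{eq:EL}, we find
\begin{equation}\label{eq:transl}
f_\tau(\bar x,s+\tau v(\bar x))=f(\bar x,s).
\end{equation}

So we may replace $X_\tau$ by $X_0+\tau u\,v(\bar X_0)^t$. This is again a chord, with the same three laws, and it still satisfies \eqref{eq:const}. Repeat the argument on $\Y$ with the new chord. We get vectors $v'(\bar y)$ in the fibers such that $g_\tau(\bar y,z+\tau v')=g(\bar y,z)$ and such that, for a.e.\ $(\bar x,\bar y)$,
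\[
\Phi(\bar x,s+v(\bar x);\bar y,z+v'(\bar y))=\Phi(\bar x,s;\bar y,z).
\]
This holds for a.e.\ $(s,z)$ because $f>0$, and then for all $(s,z)$ by continuity. Taking $s=0$ and $z=0$ gives
\begin{equation}\label{eq:null}
\Phi(\bar x,v(\bar x);\bar y,v'(\bar y))=0\quad\text{for a.e. }(\bar x,\bar y).
\end{equation}
Since $f_1(\bar x,s)=f(\bar x,-s)$, \eqref{eq:transl} says that $f(\bar x,\cdot)$ is symmetric about $-v(\bar x)/2$. Likewise, $g(\bar y,\cdot)$ is symmetric about $-v'(\bar y)/2$.

\smallskip
\emph{Step 3: there is $\theta\in u^\perp$ with $v(\bar x)=\bar x^t\theta$ a.e.} In setting (II), fix $\bar y=uw^t\ne0$ for which \eqref{eq:null} holds for a.e.\ $\bar x$. By \eqref{eq:fibII}, $\bar x^tv'+v(\bar x)w^t=0$, and we take $\theta=-v'w/|w|^2$.

There remains setting (I) with $k\ge2$. If $\bar x$ has rank at least $k$, then $\varrho(\bar x,s)^2$ is a constant plus a positive definite quadratic form in $s$. The vectors $-v/2$ and $-v'/2$ are the barycenters of $f$ and $g$ on the fibers. By dominated convergence, these barycenters are continuous on $\{\operatorname{rank}\bar x\ge k\}$ and on $\{\bar y\ne0\}$. So \eqref{eq:null} holds everywhere on these sets.

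Write $v'(\zeta\wedge u)=-\zeta\wedge\theta_\zeta$, with $\theta_\zeta\in u^\perp$ orthogonal to the span $E_\zeta$ of $\zeta$. By \eqref{eq:fibI}, $v(\bar x)-\bar x^t\theta_\zeta\in\bar x^tE_\zeta$ whenever $\bar x^t\zeta\ne0$. In that case,
\begin{equation}\label{eq:lin}
v(\bar x)\cdot\gamma=\theta_\zeta\cdot\bar x\gamma\qquad\text{for all }\gamma\in\R^m\text{ with }\bar x\gamma\perp E_\zeta .
\end{equation}
The map $\bar x^t$ has rank at least $k-1$ on $u^\perp\cap(\bar x\gamma)^\perp$. So the $\zeta$ with $\bar x^t\zeta\ne0$ are dense among those with $E_\zeta\perp\bar x\gamma$, and \eqref{eq:lin} holds for all $\zeta\neq0$.

For $\eta\in u^\perp$, choose $\zeta$ with $E_\zeta\perp\eta$, which is possible as $k\le n-1$, and put $\beta(\eta)=\theta_\zeta\cdot\eta$. Since $m\ge k\ge2$, any two vectors of $u^\perp$ lie in the range of some $\bar x$ of rank at least $k$. By \eqref{eq:lin}, $\beta$ is well defined and $\beta(\bar x\gamma)=v(\bar x)\cdot\gamma$. Hence $\beta$ is linear, say $\beta(\eta)=\theta\cdot\eta$, and $v(\bar x)=\bar x^t\theta$.

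\smallskip
\emph{Step 4: conclusion.} By Steps 2 and 3, the law of $X$ is invariant under $(\bar x,s)\mapsto(\bar x,-s-\bar x^t\theta)$. This map is left multiplication by
\[
T_u=I-u(2u+\theta)^t ,
\]
which fixes a hyperplane pointwise and sends $u$ to $-u$.

The group $G=\{T\in GL_n(\R):TX\sim X\}$ is compact. Indeed, it is closed in $M_{n,n}$ because $X$ has a density. If it were unbounded, a limit of $T/|T|$ would be a nonzero matrix annihilating $X$ almost surely, which is impossible. Choose $A$ with $A^{-1}GA\subset O(n)$. Then $A^{-1}T_uA$ is the orthogonal reflection with normal $A^{-1}u$. As $u$ is arbitrary, $A^{-1}GA=O(n)$, so $A^{-1}X$ is spherical. By \eqref{eq:EL} for the minimizer $(A^{-1}X,A^tY)$, so is $A^tY$.
\end{proof}

We now pass to R\'enyi entropies.

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:two}]
For independent $X,Y$ with densities and $\E\phi<\infty$, let
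\[
\RR_{\lambda,\mu}(X,Y)=\frac{\E\phi(X,Y)}{\kappa(a,\lambda)\kappa(b,\mu)\,e^{h_\lambda(X)/a+h_\mu(Y)/b}} .
\]
By Lemmas \ref{l:one} and \ref{l:size}, the entropies are well defined and less than $+\infty$. We may assume they are finite, since otherwise the inequalities are trivial and strict. Let $C$ be the infimum of $\RR_{1,1}$ over spherical admissible pairs; in (II) this is \eqref{eq:C}. We have
\[
\min_{r>0}\F(X,rY)=1+\log\E\phi(X,Y)-H(X,Y).
\]
So, by Proposition \ref{p:inf}, $\RR_{1,1}\ge C$ on all admissible pairs. By Proposition \ref{p:rigid}, every admissible pair with $\RR_{1,1}=C$ has the form $(AZ_1,A^{-t}Z_2)$ with $(Z_1,Z_2)$ a spherical minimizer.

\smallskip
\emph{The spherical problem.} In (I), $\Psi$ is comparable to $\varrho^p$, so $0<\vol(\Pi)<\infty$ by Lemma \ref{l:size}. For spherical $Y$ we have $P_Y=\E|Y|^p\,\Psi$. Two applications of Lemma \ref{l:one} give
\[
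C=\vol(\Pi)^{-1/a}\omega_n^{-1/b},
\]
and show that the spherical minimizers are the pairs with densities proportional to $e^{-c_1\Psi}$ and $e^{-c_2|\cdot|^p}$. For these, $P_{Z_2}$ is a multiple of $\Psi$, and $P_{Z_1}$ is a multiple of $|\cdot|^p$.

In (II), the function $\int_{O(n)}\|x^tOy\|^pdO$ is continuous, and positive for $x,y\neq0$. Hence $\E\phi\ge c\,\E|X|^p\,\E|Y|^p$ for spherical pairs. Normalize a minimizing sequence by $\E|X|^p=\E|Y|^p=1$. Its entropies are bounded above, so $C>0$, and they are bounded below because $\E\phi\ge c$. By tightness and semicontinuity, a subsequence converges to a spherical minimizer.

\smallskip
\emph{The inequalities.} Given $(X,Y)$, let $X'$ have density proportional to $e^{-P_Y}$, and let $Y'$ be independent of it with density proportional to $e^{-P_{X'}}$. The pair $(X',Y')$ is admissible by Lemma \ref{l:size}. Applying Lemma \ref{l:one} first to $P_Y$ and then to $P_{X'}$, we obtain
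\begin{equation}\label{eq:chain}
\RR_{\lambda,\mu}(X,Y)\ge\RR_{1,\mu}(X',Y)\ge\RR_{1,1}(X',Y')\ge C .
\end{equation}
This is the inequality of both theorems.

\smallskip
\emph{Equality.} We use one observation, which follows from polar coordinates. If two variables have densities proportional to $e_\lambda(cP)$ and $e^{-c'P}$, for the same homogeneous function $P$, then the functions $P_X$ (or $P_Y$) that they define are proportional.

Suppose equality holds throughout \eqref{eq:chain}. Then the densities of $X$ and $Y$ are proportional to $e_\lambda(c_1P_Y)$ and $e_\mu(c_2P_{X'})$, and $P_Y$ is a multiple of $P_{Y'}$ by the observation. Moreover, $(X',Y')=(AZ_1,A^{-t}Z_2)$ for a spherical minimizer $(Z_1,Z_2)$. Since $P_{Y'}(x)=P_{Z_2}(A^{-1}x)$ and $P_{X'}(y)=P_{Z_1}(A^ty)$, the densities are as stated.

Conversely, let the densities be as stated; we may take $A=I$. By \eqref{eq:EL}, $Z_1$ and $Z_2$ have densities proportional to $e^{-cP_{Z_2}}$ and $e^{-c'P_{Z_1}}$. Thus $P_X$ is a multiple of $P_{Z_1}$, and Lemma \ref{l:one} gives
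\[
\RR_{\lambda,\mu}(X,Y)=\RR_{\lambda,1}(X,Z_2)=\RR_{1,1}(Z_1,Z_2)=C .
\]

\smallskip
\emph{Necessity of \eqref{eq:dim}.} If \eqref{eq:dim} fails, let $X$ be uniform on $\{\varrho\le1,\ |x|\le r\}$ and $Y$ uniform on $\{|y|\le1\}$. By Lemma \ref{l:size}, $\E\phi$ stays bounded as $r\to\infty$, while $N_\lambda(X)\to\infty$.

\smallskip
\emph{Uniqueness in Theorem \ref{t:two}.} Suppose the norm depends only on singular values. Let $(X_0,Y_0)$ and $(X_1,Y_1)$ be spherical minimizers, dilated so that they minimize $\F$. By \eqref{eq:EL}, their laws are invariant under orthogonal matrices on both sides. Let $\mathbf s_i$ and $\mathbf t_i$ be the vectors of logarithms of the singular values of $X_i$ and $Y_i$, in decreasing order. By \eqref{eq:EL}, they have finite second moments and finite entropies.

For a matrix $X$ with this two-sided invariance,
\[
h(X)=h(\mathbf s)+\E J(\mathbf s),\qquad J(\mathbf s)=\text{(affine function)}+\sum_{j<l}\log\big(1-e^{-2(s_j-s_l)}\big),
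\]
and similarly for $Y$. Also $\E\phi=\E\|\Sigma(\mathbf s)^tO\Sigma(\mathbf t)\|^p$, where $O$ is independent and uniform in $O(n)$, and $\Sigma(\mathbf s)$ is the rectangular diagonal matrix with entries $e^{s_j}$. The norm extends, through singular values, to a unitarily invariant norm on complex matrices. By the three lines theorem, $\|\Sigma(\mathbf s)^tO\Sigma(\mathbf t)\|^p$ is then log-convex, hence convex, in $(\mathbf s,\mathbf t)$.

By McCann's theorem \cite{McC}, the optimal quadratic coupling of $\mathbf s_0$ and $\mathbf s_1$ satisfies $h(\frac{\mathbf s_0+\mathbf s_1}2)\ge\frac12(h(\mathbf s_0)+h(\mathbf s_1))$. Couple $\mathbf t_0$ and $\mathbf t_1$ independently in the same way. The two midpoints define an admissible pair with two-sided invariance. Its free energy cannot be below the minimum, so equality must hold in the concavity inequality for $J$. Hence $\mathbf s_1-\mathbf s_0$ is almost surely a multiple of $(1,\dots,1)$, and $X_0/|X_0|\sim X_1/|X_1|$.

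By \eqref{eq:EL}, $X_i/|X_i|$ has density proportional to $P_{Y_i}^{-a}$ on the unit sphere. So $P_{Y_0}$ and $P_{Y_1}$ are proportional, and $X_1$ is a dilate of $X_0$ in law. The same applies to $Y_0$ and $Y_1$.
\end{proof}

\section{Other related inequalities}\label{sec:other}
In \cite{Lan}, Theorem A is deduced from an $m$th-order $L^p$ Santal\'o inequality of \cite{HLPRY}, by way of an inequality on spheres. We can now go in the opposite direction and extend the symmetric cases of both. In this section we assume \eqref{eq:dim}, fix a convex $k$-density on $\R^m$, and let $p>0$.

\begin{corollary}\label{c:LZ}
Let $L\subset M_{n,m}$ be measurable, with $0<\vol(L)<\infty$ and $\int_L\Psi<\infty$. Then
\[
\left(\int_{S_{n,k}}\Big(\frac1{\vol(L)}\int_L\|U^t\xi\|^pdU\Big)^{-\frac np}d\sigma(\xi)\right)^{-\frac pn}\ge\frac{nm}{nm+kp}\left(\frac{\vol(L)}{\vol(\Pi)}\right)^{\frac{kp}{nm}},
\]
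with equality if and only if $L=A\Pi$ up to a null set, for some $A\in GL_n(\R)$.
\end{corollary}

\begin{proof}
Let $X$ be uniform on $L$, and let $Y$ have density proportional to $e^{-P_X}$. Apply Theorem \ref{t:main} with $\lambda=\infty$ and $\mu=1$. Then use the equality case of Lemma \ref{l:one} for $Y$, together with $\vol\{P_X\le1\}=\omega_n\int P_X^{-n/p}d\sigma$. If $L=A\Pi$, then $P_X(\xi)$ is a multiple of $|A^t\xi|^p$, so equality holds.
\end{proof}

With the density \eqref{eq:proj}, this is a sharp affine isoperimetric inequality for the mean $p$th powers of the volumes of the $k$-dimensional projections of the bodies $UQ$, $U\in L$.

\begin{corollary}
Let $f\ge0$ on $\mathbb S^{nm-1}$ and $g\ge0$ on $S_{n,k}$ be measurable, and suppose the two quasi-norms below are positive and finite. Then
\[
\int_{S_{n,k}}\int_{\mathbb S^{nm-1}}\|U^t\xi\|^pf(U)g(\xi)\,dU\,d\sigma(\xi)\ge\big(nm\vol(\Pi)\big)^{-\frac{kp}{nm}}\|f\|_{L^{\frac{nm}{nm+kp}}(dU)}\|g\|_{L^{\frac n{n+p}}(\sigma)} .
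\]
Equality holds if and only if, for some $A\in GL_n(\R)$ and $c_1,c_2>0$, almost everywhere
\[
f(U)=c_1\Psi(A^{-1}U)^{-\frac{nm+kp}{kp}}\qquad\text{and}\qquad g(\xi)=c_2|A^t\xi|^{-(n+p)}.
\]
\end{corollary}

\begin{proof}
We may assume that the left side is finite. Let $L$ be the star-shaped set with radial function $f^{1/(nm+kp)}$. Then $nm\vol(L)=\int f^{nm/(nm+kp)}dU$, and
\[
G(\xi):=\int_{\mathbb S^{nm-1}}\|U^t\xi\|^pf(U)\,dU=(nm+kp)\int_L\|U^t\xi\|^pdU .
\]
By Lemma \ref{l:size}, $\int_L\Psi<\infty$. The reverse H\"older inequality gives
\[
\int Gg\,d\sigma\ge\Big(\int G^{-n/p}d\sigma\Big)^{-p/n}\|g\|_{L^{\frac n{n+p}}(\sigma)},
\]
with equality exactly when $g$ is a multiple of $G^{-(n+p)/p}$. Corollary \ref{c:LZ} now gives both the inequality and its equality cases.
\end{proof}

\end{document}
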